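\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\rhoV}{\rho_{\mathrm V}}
\newcommand{\rhoX}{\rho_{\mathrm X}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}

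\title{The output law of one-step lowest-variance selection\\
in a Gaussian random-field model:\\
Total-variation thresholds beyond the square root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li} studied one step of parallel decoding in a Gaussian model with
random chi-square variances, in which the $K$ positions of smallest variance
among $N$ are drawn independently. Conditionally on the variances, the error of
this step no longer vanishes at $K\asymp\sqrt N$. We ask when the error can be
seen in the generated sample alone. For all parameter values, a square-root
budget leaves the law of the sample asymptotically exact. If the variances have
$m$ degrees of freedom and the Gaussian correlation $\rho$ satisfies
$|\rho|\le0.68$, the total-variation threshold is, up to constant factors,
$\sqrt N\log N$ for $m=1$ and $N^{(3m-2)/(4m-2)}$ for $m\ge2$. For $m\ge2$ and
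$|\rho|\to1$, the exponent returns to $1/2$ at rate $\sqrt{1-\rho^2}$. Unlike
the conditional error, the threshold depends on how the scores are calibrated.
For $|\rho|\le1/2$ there is a polynomial range of budgets in which uniform
selection is asymptotically exact while lowest-variance selection is
asymptotically singular to the target.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the sample produced by one parallel step in the random-covariance model
of \citet{li}. A latent field fixes the variances of a Gaussian sequence. The
$K$ coordinates of smallest variance are drawn independently, and the others are
filled in from their exact conditional law. Li measured the error of this step
by a total correlation computed with the latent field known, and found an
obstruction at $K\asymp\sqrt N$. Our question concerns what is left once the
latent field has been discarded:
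\begin{quote}
How large must the budget $K$ be before the generated sequence itself can be
told apart from an exact sample?
\end{quote}

The motivation is a standard step in the analysis of masked diffusion. If $X$
is the output of a sampler and $Y$ is a latent variable recording its order of
generation, then the exact law $\bP$ and the sampler's law $\bQ$ satisfy
\begin{equation}\label{eq:dpi}
 \KL(\bP_X\|\bQ_X)\le\KL(\bP_{Y,X}\|\bQ_{Y,X}).
\end{equation}
With exact one-site conditionals, the right side is an expected sum of total
correlations. It underlies the schedule analyses of \citet{lz}, \citet{ccl} and
\citet{sz}. For Markov data under random unmasking, \citet{baule} computes it
exactly, together with the expected pair counts of the output. \citet{bansal}
construct graph-walk targets on which random unmasking beats entropy-based
unmasking, and others on which it loses. A lower bound on the right side of
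\eqref{eq:dpi}, such as Li's, does not bound the left side. To our knowledge, no
threshold for the output law in Li's model has been determined.

We recall the model. Fix $m\ge1$ and $0<|\rhoV|,|\rhoX|<1$. Let $(Y_i)$ and
$(Z_i)$ be independent stationary Gaussian AR(1) chains in $\R^m$ and $\R$, with
standard normal marginals and parameters $\rhoV$ and $\rhoX$. Put
\begin{equation}\label{eq:model}
 V_i=\|Y_i\|^2,\qquad X_i=\sqrt{V_i}\,Z_i,\qquad 1\le i\le N,
\end{equation}
and let $S_{N,K}$ be the set of the $K$ indices with smallest $V_i$. This defines
$\bP$. Under $\bQ$ the field $Y$ has the same law. Given $Y$, the variables
$(X_i)_{i\in S_{N,K}}$ are independent with their correct marginals, and the
remaining coordinates follow their $\bP$-conditional law. The right side of
\eqref{eq:dpi} is then the expectation of Li's conditional total correlation
$\TC_{\Sigma_N}(S_{N,K})$. We study
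\[
 d_N=\TV(\bP_X,\bQ_X),\qquad K=K_N .
\]

\begin{theorem}[First main result, readable form]\label{thm:readable1}
Suppose $\rhoX^2<2\sqrt3-3$, which holds if $|\rhoX|\le0.68$. Set
\[
 K_N^*=\begin{cases}\sqrt N\log N,&m=1,\\ N^{(3m-2)/(4m-2)},&m\ge2.\end{cases}
\]
Then $d_N\to0$ if and only if $K_N/K_N^*\to0$, and $d_N\to1$ if and only if
$K_N/K_N^*\to\infty$.
\end{theorem}

Theorem~\ref{thm:main} gives the general statement. The following heuristic
explains the exponent. With $q=K/N$, about $Nq^2$ adjacent pairs are selected
and lose their correlation. Their values are small, of order
$\varepsilon=q^{1/m}$, so the sample shows where to look. However, $X_i$ is also
small when $V_i$ is typical and $Z_i$ is near zero. For $m\ge2$ about
$N\varepsilon^2$ adjacent pairs are small for this second reason, and we call
them \emph{decoys}. The faulty pairs stand out when their number exceeds the
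fluctuation $\sqrt N\varepsilon$ of the decoy count, that is, when $K\gg K_N^*$.

This count ignores the neighbors of a small pair, which help to tell the two
causes apart. At strong correlation they change the exponent.

\begin{theorem}[Second main result, readable form]\label{thm:readable2}
For all $m,\rhoV,\rhoX$, a budget $K_N=O(\sqrt N)$ gives $d_N\to0$. If $m\ge2$,
there are $c_1,c_2>0$, depending only on $m$ and $\rhoV$, such that for every
$\rhoX$,
\[
 d_N\to0\ \text{ if }K_N\le N^{\frac12+c_1\sqrt{1-\rhoX^2}},\qquad
 d_N\to1\ \text{ if }K_N\ge N^{\frac12+c_2\sqrt{1-\rhoX^2}}.
\]
\end{theorem}

This follows from Corollary~\ref{cor:sqrt} and Theorem~\ref{thm:strong}.

Comparing a number of anomalies with the fluctuation of a background count is
the basic idea of sparse mixture detection \citep{ingster,dj,cw} and of the
square-root law of steganography \citep{fkf}. \citet{cjj} showed that a
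difference in variance between anomalies and background can move a detection
boundary, and Theorem~\ref{thm:readable2} is an effect of that kind. Those
results do not cover our problem. Here the null law is a hidden Markov model on
a noncompact state space, the anomalies are placed by the hidden chain itself,
and the lowest-$K$ rule couples all positions.

\paragraph{Contributions.}
\begin{enumerate}
\item We show that Li's square-root obstruction is absent from the output law,
for all parameter values.
\item We find the output threshold up to constant factors at moderate
correlation, and the order of its exponent's excess over $1/2$ at strong
correlation.
\item We show that the threshold is not invariant under rank-preserving
calibration of the scores.
\item We separate lowest-variance selection from uniform selection by a power
of $N$.
\end{enumerate}

Section~\ref{sec:model} sets up the sampler and states the first main theorem,
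and Section~\ref{sec:implications} draws its consequences.
Section~\ref{sec:aux} reduces it to two auxiliary theorems, which are proved in
Appendices~\ref{app:invisible} and~\ref{app:detect}. Section~\ref{sec:strong}
treats strong correlation.

\section{The one-step sampler and the first main theorem}\label{sec:model}

\subsection{Calibrated model and likelihood ratio}

We allow the power calibration $v\mapsto v^\gamma$ of the variances. Fix
$\gamma\in(0,m]$ and replace \eqref{eq:model} by
\[
 X_i=\sigma_iZ_i,\qquad \sigma_i=\|Y_i\|^\gamma,\qquad \kappa=\gamma/m\in(0,1].
\]
Section~\ref{sec:intro} is the case $\gamma=1$. Multiplying $X_i$ by $(-1)^i$
changes the sign of $\rhoX$ under both laws, so we assume
$\rho:=\rhoX\in(0,1)$. Positive constants $c,C$ may depend on the fixed
parameters, but not on $N$, $K$ or the sites involved. ``With high probability''
means with probability tending to one. Unmarked expectations refer to $\bP$.

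For $a<b$ and $h=b-a$, the product of the marginal densities of $Z_a$ and $Z_b$
divided by their joint density is
\begin{equation}\label{eq:ell}
 \ell_{a,b}(z)=\sqrt{1-\rho^{2h}}\,
 \exp\Bigl\{\frac{\rho^{2h}(z_a^2+z_b^2)-2\rho^hz_az_b}{2(1-\rho^{2h})}\Bigr\}.
\end{equation}
For $S\subset[N]=\{1,\dots,N\}$, let $\ell_S$ be the product of $\ell_{a,b}$ over
consecutive elements $a<b$ of $S$, with $\ell_S=1$ if $|S|\le1$. By the Markov
property,
\[
 d\bQ/d\bP=\ell_{S_{N,K}}(Z).
\]

\subsection{Small-ball and variance estimates}

Let $F_m$ be the $\chi_m^2$ distribution function, so that $U_i=F_m(V_i)$ is
uniform. Let $q=K/N$, and let $\tau$ be the $K$-th smallest $U_i$. Call a site
\emph{low} if $U_i\le2q$. For small $q$ this means $\sigma_i\le\varepsilon$, where
\begin{equation}\label{eq:eps}
 \varepsilon=F_m^{-1}(2q)^{\gamma/2}\asymp q^\kappa .
 \qquad\text{Put}\quad
 p=\begin{cases}\varepsilon,&\kappa<1,\\
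 \varepsilon\log(1/\varepsilon),&\kappa=1.\end{cases}
\end{equation}
As $q\to0$, both $p$ and $q/p$ tend to zero.

\begin{lemma}[Small balls and variances]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $q$ be small, $\Delta\subset[0,2q]$ an interval and
$0<\delta\le1$. Conditionally on $(Y_j,Z_j)_{j\ne i}$,
\[
 \bP(U_i\in\Delta)\le C|\Delta|,\qquad
 \bE\min(1,\varepsilon/\sigma_i)\le Cp,\qquad
 \bP(|X_i|\le\delta)\le C\sqrt\delta .
\]
\item[(b)] $\bP(U_i\le t,\ U_{i+1}\le t)\ge ct^2$ for $0<t\le1$.
\item[(c)] If $f_i$ is a function of $(Y_j,Z_j)_{|j-i|\le w}$, with $w\ge1$,
then $\Var\sum_if_i\le Cw\sum_i\bE f_i^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the other sites, $Y_i$ and $Z_i$ are Gaussian with variances bounded
below, so their densities are bounded. Integration over $\{\|y\|\le1\}$ gives
the first two bounds in (a). For the third, $|X_i|\le\delta$ forces
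$\sigma_i\le\sqrt\delta$ or $|Z_i|\le\sqrt\delta$, and $\kappa\le1$. Part (b)
holds because the density of $(Y_i,Y_{i+1})$ is bounded below near the origin.

For (c) we use a theorem of \citet{kr}: for two jointly Gaussian vectors, the
largest correlation between square-integrable functions of them equals the
largest correlation between linear functions. With the Markov property, it bounds
the absolute correlation of $f_i$ and $f_j$ by
$\max(|\rhoV|,\rho)^{(|i-j|-2w)_+}$. Summation gives (c).
\end{proof}

The bounds in (a) multiply over distinct sites, by successive conditioning.
Parts (b) and (c) and Chebyshev's inequality show that if $K/\sqrt N\to\infty$,
then with high probability
\begin{equation}\label{eq:pairs}
 q/2\le\tau\le2q,\qquad \#\{i:\ i,i+1\in S_{N,K}\}\ge cNq^2 .
\end{equation}

\subsection{The factorized Gaussian law}

Let $\Theta$ be the precision matrix of $(Z_1,\dots,Z_N)$ under $\bP$. For a
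deterministic set $S$, let $\bQ^S$ be the law of $Z$ tilted by $\ell_S$.

\begin{lemma}[Effect of factorization]\label{lem:cut}
\leavevmode
\begin{enumerate}
\item[(a)] The product of $\ell_{a,b}(Z)$ over any collection of consecutive
pairs of $S$ has mean one. Tilting by it preserves the law of each remaining
consecutive pair.
\item[(b)] The law $\bQ^S$ is centered Gaussian. Its covariance $\widetilde R$
has eigenvalues in $[c,C]$ and satisfies
$0\le\widetilde R_{ij}\le\rho^{|i-j|}$ and $\widetilde R_{ii}\ge1/2$.
\item[(c)] If $a<b$ are consecutive in $S$ and $i,j\in[a,b]$, then
$|\widetilde R_{ij}-\rho^{|i-j|}|\le2\rho^{b-a}$. The difference is zero if
$i,j\le\min S$ or $i,j\ge\max S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $Z_S$ is a Markov chain with standard normal marginals. The factor
$\ell_{a,b}$ replaces one transition by an independent standard normal draw,
which proves (a).

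For $j$ between consecutive sites $a<b$ of $S$, regression on $Z_S$ gives
\begin{equation}\label{eq:bridge}
 Z_j=\alpha_jZ_a+\alpha_j'Z_b+\zeta_j,\qquad
 \alpha_j=\rho^{j-a}\frac{1-\rho^{2(b-j)}}{1-\rho^{2(b-a)}}\in[0,1],
\end{equation}
with the symmetric formula for $\alpha_j'$. Beyond the ends of $S$ there is a
single positive coefficient. The residuals $\zeta$ are independent of $Z_S$ and
independent across gaps. Their covariances are nonnegative, because their
precision matrix has nonpositive off-diagonal entries. Passing to $\bQ^S$ only
sets the off-diagonal covariances of $Z_S$ to zero. This gives (c) and the
entrywise bounds, which also bound the largest eigenvalue. Moreover
$1=\widetilde R_{jj}+2\alpha_j\alpha_j'\rho^{b-a}\le2\widetilde R_{jj}$. Finally,
$\widetilde R^{-1}$ is at most $\Theta$ plus the identity, which bounds the
smallest eigenvalue.
\end{proof}

Define
\begin{equation}\label{eq:Kstar}
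 r=\frac{(1+\rho^2)^2}{1-\rho^2},\qquad
 K_N^*=\begin{cases}N^{(3-2\kappa)/(4-2\kappa)},&\kappa<1,\\
 \sqrt N\log N,&\kappa=1.\end{cases}
\end{equation}

\begin{theorem}[First main theorem: threshold for the output law]\label{thm:main}
Assume $r<2^{1+\gamma}$, and let $1\le K_N\le N$. Then
\[
 d_N\to0\iff K_N/K_N^*\to0,\qquad d_N\to1\iff K_N/K_N^*\to\infty .
\]
If $K_N\asymp K_N^*$, then $0<\liminf d_N\le\limsup d_N<1$.
\end{theorem}

For $\gamma=1$ the hypothesis reads $\rho^4+6\rho^2<3$, which gives
Theorem~\ref{thm:readable1}.

\section{Budget implications within the model}\label{sec:implications}

\subsection{Total correlation and calibration}

Each adjacent selected pair adds $-\frac12\log(1-\rho^2)$ to the conditional
total correlation. By \eqref{eq:pairs}, the total correlation is therefore at
least $cK^2/N$ with high probability when $K\gg\sqrt N$. For $m\ge2$ it can grow
like a power of $N$ while $d_N\to0$, as Table~\ref{tab:scales} shows. The case
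$m=3$, $\rhoV=\rhoX=1/2$ simulated by \citet{li} has threshold $N^{7/10}$.

\begin{table}[ht]
\centering
\caption{Scales for $\gamma=1$ and $|\rhoX|\le0.68$.}\label{tab:scales}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & $m=1$ & $m=2$ & $m=3$ & $m=10$\\
\midrule
Output threshold $K_N^*$ & $\sqrt N\log N$ & $N^{2/3}$ & $N^{7/10}$ & $N^{14/19}$\\
Pair scale $(K_N^*)^2/N$ & $\log^2N$ & $N^{1/3}$ & $N^{2/5}$ & $N^{9/19}$\\
\bottomrule
\end{tabular}
\end{table}

Li observed that an increasing calibration changes neither the selected set nor
its total correlation. It does change the output threshold. If $r\le2$, then
Theorem~\ref{thm:main} applies to every $\gamma\in(0,m)$, and the exponent takes
every value in $(1/2,3/4)$.

\subsection{Comparison with uniform selection}

At $K\sim\lambda\sqrt N$, the number of adjacent selected pairs has a Poisson
limit with mean $(1-\rhoV^2)^{-m/2}\lambda^2$ \citep{li}. For a uniformly random
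set, the expected number tends to $\lambda^2$. By this measure the two rules
differ by a constant factor. Their output thresholds differ by a power of $N$.

\begin{proposition}[Uniform selection]\label{prop:uniform}
Let $\rho\le1/2$ and $c_0>0$. Replace $S_{N,K}$ by an independent, uniformly
random $K$-subset of $[N]$. If $K_N\le N^{3/4-c_0}$, then the total-variation
distance between the output law and $\bP_X$ tends to zero.
\end{proposition}

The proof is in Appendix~\ref{app:uniform}. Take Li's simulation parameters and
$K_N=\lfloor N^\alpha\rfloor$ with $0.7<\alpha<0.75$. Then the distance to the
target tends to zero under uniform selection and to one under lowest-variance
selection.

\section{Auxiliary theorems and proof roadmap}\label{sec:aux}

Both auxiliary theorems hold for every $\rho\in(0,1)$. Call $s\in(0,1]$
\emph{admissible} if
\begin{equation}\label{eq:admissible}
 r<(1+1/s)^{1+\gamma}.
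\end{equation}
All sufficiently small $s$ are admissible.

\begin{theorem}[Auxiliary invisibility theorem]\label{thm:invisible}
Let $s$ be admissible, and suppose $K_N\le N^{3/4-c_0}$ for some $c_0>0$. Then
\[
 d_N\le\sqrt{1-e^{-Cb_N}}+o(1),\qquad b_N=Nq^2(q/p)^{2s}.
\]
\end{theorem}

\begin{theorem}[Auxiliary detection theorem]\label{thm:detect}
If $\liminf K_N/K_N^*>0$, then $\liminf d_N>0$. If $K_N/K_N^*\to\infty$, then
$d_N\to1$.
\end{theorem}

The test behind Theorem~\ref{thm:detect} sums $\sgn(X_iX_{i+1})$ over adjacent
pairs of small values. The proof of Theorem~\ref{thm:invisible} has three steps.
First, we replace the cutoff $\tau$ by one computed from isolated low sites,
which can be revealed without locating any selected pair. Second, we also reveal
$Y$ except near small values of $X$, so that the likelihood ratio becomes a
product of local factors. Third, we bound each factor by matching every nearby
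low pair or triple with decoy configurations that produce the same $X$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis says that $s=1$ is admissible. If $K_N=O(K_N^*)$, then
Theorem~\ref{thm:invisible} applies, and
$b_N=Nq^4/p^2\asymp(K_N/K_N^*)^{4-2\kappa}$. Hence $\limsup d_N<1$, and
$d_N\to0$ if $K_N=o(K_N^*)$. Theorem~\ref{thm:detect} gives the complementary
statements. Applying both along subsequences gives the equivalences.
\end{proof}

\begin{corollary}[Square-root budgets are invisible]\label{cor:sqrt}
For all parameter values, $K_N=O(\sqrt N)$ implies $d_N\to0$.
\end{corollary}

\begin{proof}
Take any admissible $s$. Then $Nq^2$ is bounded and $q/p\to0$, so $b_N\to0$.
\end{proof}

\section{The threshold at strong correlation}\label{sec:strong}

\begin{theorem}[Second main theorem: return to the square-root exponent]
\label{thm:strong}
Let $\kappa<1$ and $\omega=(1-\rho^2)^{1/(1+\gamma)}$. Then
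\[
 d_N\to0\ \text{ if }K_N\le N^{\frac12+\frac{1-\kappa}{16}\omega},\qquad
 d_N\to1\ \text{ if }K_N\ge N^{\frac12+\frac{13}{1-\rhoV^2}\omega}.
\]
In particular, the conclusion of Theorem~\ref{thm:main} fails for $\rho$ close
to one.
\end{theorem}

\begin{proof}
The value $s=\omega/4$ is admissible, since
$(1+4/\omega)^{1+\gamma}>4/(1-\rho^2)>r$. Put $a=s(1-\kappa)/4\le1/16$. If
$K\le N^{1/2+a}$, then
\[
 b_N\le CNq^{2+2s(1-\kappa)}\le CN^{2a-4a(1-2a)}\to0 .
\]
Theorem~\ref{thm:invisible} gives the first claim.

For the second, let $t=8\omega\log N$ and consider the event
\[
 \mathcal A=\{X_i<0\text{ and }X_{i+2}\ge t^{(1+\gamma)/2}\text{ for some }i\}.
\]
Under $\bP$ we have $Z_{i+2}=\rho^2Z_i+\sqrt{1-\rho^4}\,G$, with $G$ standard
normal and independent of $Y$. If the event occurs at $i$, then
\[
 t^{(1+\gamma)/2}\le\sqrt{2(1-\rho^2)}\,(V_{i+2}+G^2)^{(1+\gamma)/2}.
\]
So the $\chi^2_{m+1}$ variable $V_{i+2}+G^2$ is at least $4\log N$. This has
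probability $N^{-2+o(1)}$, and hence $\bP(\mathcal A)\to0$.

Call $i\le N-2$ \emph{favorable} if $U_i,U_{i+1}\le q/2$ and $V_{i+2}\ge t$. A
standard normal variable exceeds $x\ge0$ with probability at least $ce^{-x^2}$.
Apply this to the component of the innovation of $Y_{i+2}$ along $\rhoV Y_{i+1}$.
With Lemma~\ref{lem:basic}(b), it shows that the mean number of favorable sites
is at least $cNq^2e^{-t/(1-\rhoV^2)}$, which diverges. By
Lemma~\ref{lem:basic}(c) and \eqref{eq:pairs}, with high probability their number
is at least half its mean and $\tau\ge q/2$.

Fix such a $Y$ and work under $\bQ$. For favorable $i$, both $i$ and $i+1$ are
selected, so $Z_i$ and $Z_{i+2}$ are independent by \eqref{eq:bridge}. By
Lemma~\ref{lem:cut}(b), the event $\{Z_i<0,\ Z_{i+2}\ge\sqrt t\}$ has probability
at least $ce^{-2t}$, and it implies $\mathcal A$. It involves at most three
consecutive selected sites and the residuals in the gap after $i+1$. Keeping
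every third favorable site therefore gives independent events. Thus
\[
 \bQ(\mathcal A^c)\le\exp\{-cNq^2e^{-3t/(1-\rhoV^2)}\}+o(1)
 \le\exp\{-cN^{2\omega/(1-\rhoV^2)}\}+o(1)\to0. \qedhere
\]
\end{proof}

\section{Discussion}

In the conditional total correlation, the scores matter only through their
ranking. In the output law their magnitudes matter too. A rule that selects low
variances commits its errors where the values are small, and so tells an observer
where to test. The parameter $\kappa$ measures how precise this information is.
At $\kappa=1$ it locates the selected sites up to a logarithmic factor. As
$\kappa\to0$ it fades, and at moderate correlation the exponent approaches $3/4$.

\paragraph{Limitations.}
We do not claim that the condition $r<2^{1+\gamma}$ is optimal, and we do not
determine the exact exponent beyond it. For $\kappa=1$ and strong correlation,
our bounds place the threshold only between $\sqrt N(\log N)^s$, for admissible
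$s$, and $\sqrt N\log N$. We do not identify a limit of $d_N$ in the critical
window. The scores are latent throughout. An observer who knows them sees the
selected pairs directly, and the square-root scale is then the relevant one.
Finally, the results concern one step of a Gaussian model and make no claim
about trained categorical decoders.

\section{Conclusion}

In Li's model, the budget at which a parallel step makes errors is smaller than
the budget at which the errors show in the sample. For $m\ge2$ the two differ by
a power of $N$. The second budget depends on the lower tail of the variances and
on the strength of the Gaussian correlation, neither of which affects the
exponent of the first.

\appendix

\section{Proof of the auxiliary invisibility theorem}\label{app:invisible}

We use the inequality $\TV\le\sqrt{1-e^{-\KL}}$ of \citet{bh}. Put
$L=\lceil\log^2N\rceil$. Theorem~1.1 of \citet{li} states that the conditional
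total correlation tends to zero in probability if $LK^2/N\to0$ and
$K\rho^{2(L+1)}\to0$. Applying the inequality conditionally on $Y$ then gives
$d_N\to0$ for $K\le N^{1/3}$. We may therefore assume
\[
 N^{1/3}\le K\le N^{3/4-c_0}.
\]

The \emph{groups} of a set of sites are its connected components when sites at
distance at most $L$ are joined. A low site is \emph{isolated} if no other low
site lies within distance $L$. Let $I$ be the set of isolated low sites. A
\emph{collision} is a group of the set of low sites with two or three elements.
A \emph{candidate} is any deterministic set of two or three sites whose
consecutive gaps are at most $L$. There are at most $2NL^2$ candidates.

\subsection{From exact lowest-\texorpdfstring{$K$}{K} selection to a cutoff set by isolated sites}

Let $\nu(t)$ be the number of low sites outside $I$ with $U_i\le t$. Let
$\hat\tau$ be the $(K-\lfloor\bE\nu(q)\rfloor)$-th smallest of $(U_i)_{i\in I}$,
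or zero if there is none. For a collision $A$ put
\[
 \ell_A^*=\ell_{\{i\in A:\ U_i\le\hat\tau\}}(Z),\qquad\text{and let}\qquad
 \hat\ell=\prod_{A\text{ collision}}\ell_A^* .
\]
By Lemma~\ref{lem:cut}(a), the product of $\ell_A^*$ over any family of
collisions has conditional mean one given $Y$. Define
$d\hat\bQ=\hat\ell\,d\bP$.

\begin{lemma}[Replacing the cutoff]\label{lem:cutoff}
$\TV(\bQ,\hat\bQ)\to0$.
\end{lemma}

\begin{proof}
All estimates below use Lemma~\ref{lem:basic}. Let $t_\pm=q\pm L\sqrt K/N$.
Chebyshev's inequality gives $\tau\in[t_-,t_+]$ with high probability. Also
\[
 \Var\nu(t_\pm)\le CNL^2q^2,\qquad \bE\nu(t_+)-\bE\nu(t_-)\le CL^2q\sqrt K .
\]
Since $\nu$ is monotone, with high probability
\begin{equation}\label{eq:rank}
 \bigl|\nu(\tau)-\lfloor\bE\nu(q)\rfloor\bigr|\le a:=\lceil L^3q\sqrt N\rceil+1 .
\end{equation}

We next show that, with high probability, every site whose rank lies in
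$[K-a,K+a]$ belongs to $I$. Put $w=2a+4+LK^{1/4}=o(K)$. Cover
$[t_--2w/N,\,t_++2w/N]$ by $O(1+L\sqrt K/w)$ consecutive intervals of length
$w/N$. Each contains at least $w/2$ of the $U_i$, except with probability $C/w$.
These failure probabilities sum to $O(1/w+1/L)$. So with high probability the
interval $[U_{(K-a-1)},U_{(K+a+1)}]$ between order statistics has length at most
$4w/N$ and lies in $[0,2q]$.

Let $\Delta_i$ be the interval between the $(K-a-1)$-th and $(K+a)$-th smallest
of $(U_j)_{j\ne i}$. If the rank of $i$ lies in $[K-a,K+a]$, then $\Delta_i$ is
the interval just considered, and it contains $U_i$. For $j\ne i$, conditioning
on all sites other than $i$ gives
\[
 \bP\bigl(j\text{ is low},\ U_i\in\Delta_i\subset[0,2q],\
 |\Delta_i|\le4w/N\bigr)\le Cqw/N .
\]
The sum over $0<|i-j|\le L$ is at most $CLqw$, which tends to zero because
$q\le N^{-1/4-c_0}$. This proves the claim about ranks.

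On this event, for $|j|\le a$, the site of rank $K+j$ has rank $K-\nu(\tau)+j$
within $I$. By \eqref{eq:rank}, $\hat\tau=U_{(K+j)}$ for one such $j$. Hence
$S_{N,K}$ and $\{i:U_i\le\hat\tau\}$ differ only in sites of $I$. In addition, a
group of four or more low sites exists with probability at most
$CNL^3q^4=o(1)$.

So with high probability $\hat\ell$ is the product of $\ell_{i,j}$ over those
consecutive pairs of $S_{N,K}$ that lie in one group of low sites. Every other
consecutive pair has a gap $h>L$. By Lemma~\ref{lem:cut}(a), each of these
contributes $-\frac12\log(1-\rho^{2h})$ to
$\KL(\hat\bQ(\cdot\mid Y)\|\bQ(\cdot\mid Y))$. The total is at most
$CK\rho^{2L}=o(1)$.
\end{proof}

For a candidate $A$, let $\eta_A=\rho^{b-a}$ if $A=\{a<b\}$, and $\eta_A=1$ if
$|A|=3$. From \eqref{eq:ell} and $|x-1|\le(1+x)|\log x|$, every collision
satisfies
\begin{equation}\label{eq:F}
 |\ell_A^*-1|+|\log\ell_A^*|\le F_A(Z),\qquad
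 F_A(z):=C\eta_A(1+|z_A|^2)\sum_{B\subset A}\ell_B(z).
\end{equation}

\subsection{Two Gaussian comparisons}

Fix a candidate $A$ with $k$ elements. Put
\[
 r_2=r,\quad s_2=s,\qquad r_3=1+3(r-1),\quad s_3=s/3 .
\]
The function $x\mapsto(1+x)^{1+\gamma}-1$ is convex and vanishes at zero, so
\eqref{eq:admissible} gives
\begin{equation}\label{eq:rk}
 r_k<(1+1/s_k)^{1+\gamma},\qquad k=2,3 .
\end{equation}
Let $\Phi(z)=z^\top\Theta z$. For $B\subset A$, let $\Phi_B$ be the precision
form of $\bQ^B$. Then $\Phi_B-\Phi$ depends only on $z_A$, and
$\Phi_B(z)\ge c|z|^2$ by Lemma~\ref{lem:cut}(b). Let $\Pi$ set the coordinates in
$A$ to zero.

\begin{lemma}[Cost of setting a candidate to zero]\label{lem:zero}
For all $B\subset A$ and all $z$, $\Phi(\Pi z)\le r_k\Phi_B(z)$.
\end{lemma}

\begin{proof}
Let $R_A$ and $\widetilde R_A$ be the covariances of $Z_A$ under $\bP$ and
$\bQ^B$. The conditional law of $Z_{A^c}$ given $Z_A$ is the same under both.
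Write $z_{A^c}=\bar z+v$, where $\bar z$ is its mean given $Z_A=z_A$, and put
$\|v\|_*^2=v^\top\Theta_{A^cA^c}v$. By the Schur complement formula,
\[
 \Phi_B(z)=z_A^\top\widetilde R_A^{-1}z_A+\|v\|_*^2,\qquad
 \Phi(\Pi z)=\|\bar z+v\|_*^2,\qquad
 \|\bar z\|_*^2=z_A^\top M_Az_A,
\]
where $M_A=\Theta_{AA}-R_A^{-1}$. By Cauchy--Schwarz it suffices to show that
$\|M_A\|\,\|\widetilde R_A\|\le r_k-1$ in operator norm.

Put $\beta=\rho^2/(1-\rho^2)$, so that $r-1=\beta(3+\rho^2)$. The matrix
$R_A^{-1}$ is the identity plus one block
\[
 \frac1{1-\rho^{2h}}\begin{pmatrix}\rho^{2h}&-\rho^h\\-\rho^h&\rho^{2h}\end{pmatrix}
\]
for each gap $h$ of $A$. The same formula with unit gaps gives $\Theta$. So each
side of a site $a\in A$ contributes the following to the absolute row sum of $M_A$
at $a$:
\begin{itemize}
\item zero, if the next site of $A$ on that side is adjacent;
\item $\beta+\rho^h/(1+\rho^h)$, if it is at distance $h\ge2$;
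\item at most $\beta$, if there is none.
\end{itemize}
Bound $\|\widetilde R_A\|$ by row sums as well, using Lemma~\ref{lem:cut}(b). For
an adjacent pair, the product of the norms is at most $\beta(1+\rho)\le r-1$. For
any other pair it is at most
\[
 \Bigl(2\beta+\frac{\rho^2}{1+\rho^2}\Bigr)(1+\rho^2)=r-1 .
\]
For a triple it is at most $\frac{4\beta}{1+\rho^2}(1+2\rho)\le8\beta\le3(r-1)$.
\end{proof}

The next lemma shares this cost between the two fields. Near $A$ we enlarge $Y$
and shrink $Z$, which leaves $X$ unchanged. The scaling varies slowly in space,
as in the IMS localization formula \citep{cfks}. Let $f_Y$ and $f_Z$ be the
$\bP$-densities of $Y$ and $Z$. Products of sequences are taken site by site.

\begin{lemma}[Slowly varying rescaling]\label{lem:scale}
There is an integer $n$, independent of $N$ and $A$, and there are numbers
$\lambda_j\in[1,C]$, equal to one when $\dist(j,A)\ge n$, such that with $t=s_k$,
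\begin{align*}
 \mathcal I_Y&:=\int_{\{y_A=0\}}f_Y(y)^{1+t}f_Y(\lambda y)^{-t}\,dy_{A^c}\le C,\\
 \mathcal I_Z&:=\int\bigl(F_A(z)f_Z(z)\bigr)^{1+t}f_Z(\lambda^{-\gamma}\Pi z)^{-t}\,dz
 \le C\eta_A .
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu=r_k^{1/(1+\gamma)}$, so that $1<\mu<1+1/t$ by \eqref{eq:rk}. Define
\[
 \chi_j=(1-\dist(j,A)/n)_+,\qquad
 \lambda_j^{-2\gamma}=\mu^{-\gamma}\chi_j+1-\chi_j .
\]
Then $1\le\lambda_j^2\le\mu$. Write $\Phi=\sum_je_j$, with $e_1(z)=z_1^2$ and
$e_j(z)=(z_j-\rho z_{j-1})^2/(1-\rho^2)$ for $j\ge2$. If a bounded sequence $a$
has increments $O(n^{-1/2})$, then
\begin{equation}\label{eq:ims}
 \Phi(az)=\sum_ja_j^2e_j(z)+O(n^{-1/2})|z|^2,
\end{equation}
with a constant independent of $n$. This applies to $\lambda$,
$\lambda^{-\gamma}$, $\sqrt\chi$ and $\sqrt{1-\chi}$. Using $\chi=1$ on $A$,
Lemma~\ref{lem:zero}, and $\mu^{-\gamma}r_k=\mu$, we obtain
\begin{align*}
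 \Phi(\lambda^{-\gamma}\Pi z)
 &=\mu^{-\gamma}\Phi(\Pi\sqrt\chi\,z)+\Phi(\sqrt{1-\chi}\,z)+O(n^{-1/2})|z|^2\\
 &\le\mu\,\Phi_B(\sqrt\chi\,z)+\mu\,\Phi_B(\sqrt{1-\chi}\,z)+O(n^{-1/2})|z|^2\\
 &=\mu\,\Phi_B(z)+O(n^{-1/2})|z|^2 .
\end{align*}
Since $1+t-t\mu>0$, a large fixed $n$ gives
\[
 \Phi'(z):=(1+t)\Phi_B(z)-t\Phi(\lambda^{-\gamma}\Pi z)\ge c|z|^2 .
\]
The form $\Phi'-\Phi$ involves only sites within distance $n$ of $A$, so it has
bounded rank. Thus all but boundedly many eigenvalues of $\Phi'$ relative to
$\Phi$ equal one, and the others are at least $c$. Hence
$\det\Phi/\det\Phi'\le C$.

Write $f_Z=c_Ne^{-\Phi/2}$. Then $\ell_Bf_Z\le c_Ne^{-\Phi_B/2}$ by
\eqref{eq:ell}. So $\mathcal I_Z$ is at most a sum over $B\subset A$ of terms
\[
 C\eta_A\int(1+|z_A|^2)^2c_Ne^{-\Phi'(z)/2}\,dz
 \le C\eta_A(\det\Phi/\det\Phi')^{1/2}\le C\eta_A .
\]

For the precision form $\Phi^Y$ of $Y$, the analogue of \eqref{eq:ims} gives
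$\Phi^Y(\lambda y)\le\mu\Phi^Y(y)+O(n^{-1/2})|y|^2$. On $\{y_A=0\}$, the function
$f_Y$ is a centered Gaussian density in $y_{A^c}$ times the density of $Y_A$ at
zero, which is bounded. The same determinant argument gives $\mathcal I_Y\le C$.
Choose $n$ large enough for both integrals and both values of $k$.
\end{proof}

\subsection{The posterior weight of a collision}

With $n$ as in Lemma~\ref{lem:scale}, put $\delta=\varepsilon L$ and
\[
 H=\{j\in[N]\setminus I:\ |X_i|\le\delta\text{ for some }i\text{ with }|i-j|\le n\},
 \qquad \cG=\sigma\bigl(X,\ I,\ (Y_j)_{j\notin H}\bigr).
\]
Thus $H$ is the set of sites at which $Y$ remains hidden. The cutoff $\hat\tau$
is $\cG$-measurable. Let $\Omega$ be the event that $\|Y_j\|\le L$ and
$|Z_j|\le L$ for all $j$. For a candidate $A$ with $k$ elements, put
\[
 \xi_A=F_A(Z)\one_\Omega\one\{A\text{ is a collision}\},\qquad
 \pi_A=\bE[\xi_A\mid\cG].
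\]

\begin{lemma}[Decoy bound]\label{lem:decoy}
$\bE\,\pi_A^{1+s_k}\le C\eta_A\,q^k(q/p)^{ks_k}$.
\end{lemma}

\begin{proof}
Put $t=s_k$ and $W=\{j:\dist(j,A)\le n\}$, and take $N$ so large that $n\le L$.
Let $\cG'=\cG\vee\sigma(Y_{W^c})$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
 \bE\,\pi_A^{1+t}\le\bE\bigl[\bE[\xi_A\mid\cG']^{1+t}\bigr]
 =\bE\bigl[\xi_A\,\bE[\xi_A\mid\cG']^t\bigr].
\end{equation}
Write $y=(y_A,u,v)$ with $u=y_{W\setminus A}$ and $v=y_{W^c}$. The density of
$(X,Y)$ is
\[
 f(x,y)=f_Y(y)\,f_Z(x/\sigma)\prod_j\sigma_j^{-1},\qquad\sigma_j=\|y_j\|^\gamma .
\]
Define
\[
 \mathcal D=\{y\in\R^m:\ \delta L^2\le\|y\|^\gamma\le1\},\qquad
 J=\int_{\mathcal D}\|y\|^{-\gamma}\,dy\ge cp/\varepsilon .
\]
For $\kappa=1$, the last bound uses $\varepsilon\le N^{-c}$.

\emph{Step 1: decoys give the same observation.}
Suppose $\xi_A>0$ at $(x,y_A,u,v)$. Then $|x_a|\le\delta$ for $a\in A$, and no
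site of $W\setminus A$ is low. Hence $W\subset H$. Consider a configuration
$(x,y_A',\lambda u,v)$ with $y_A'\in\mathcal D^k$. Its set of low sites is
obtained by deleting the whole group $A$, which does not change $I$. So it has
the same $X$, $I$, $H$ and $Y_{W^c}$, and $\cG'$ does not distinguish it from the
original. For fixed $(x,v)$, all configurations with $\xi_A>0$ also have the same
$I$. Put
\[
 g(u)=\int\xi_A\,f(x,y_A,u,v)\,dy_A,\qquad
 \tilde g(u)=\int_{\mathcal D^k}f(x,y_A,\lambda u,v)\,dy_A,
\]
and restrict all integrals over $u$ to $\{g>0\}$. The map $u\mapsto\lambda u$ has
Jacobian at least one. Therefore
$\bE[\xi_A\mid\cG']\le\int g\big/\int\tilde g$ on $\{\xi_A>0\}$. By
\eqref{eq:jensen} and H\"older's inequality,
\begin{equation}\label{eq:holder}
 \bE\,\pi_A^{1+t}\le\iint\frac{(\int g\,du)^{1+t}}{(\int\tilde g\,du)^t}\,dx\,dv
 \le\iiint g^{1+t}\tilde g^{-t}\,du\,dx\,dv .
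\end{equation}

\emph{Step 2: pointwise bounds.}
Let $y^0=(0,u,v)$. For $j\notin A$ let $z_j'=x_j/\sigma_j$, and let
$\varsigma=\prod_{j\notin A}\sigma_j^{-1}$. Where $g>0$, all coordinates of $y^0$
and $z'$ have size at most $L$. A low site has $\|y_a\|\le N^{-c}$, so
$f_Y(y)\le Cf_Y(y^0)$ when $\xi_A>0$. Thus
\[
 g\le C\varsigma f_Y(y^0)\,G(x_A,z'),\qquad
 G(x_A,z')=\int_{\{\sigma_a\le\varepsilon,\ a\in A\}}
 (F_Af_Z)(x_A/\sigma_A,z')\prod_{a\in A}\sigma_a^{-1}\,dy_A .
\]
For $y_A\in\mathcal D^k$ we have $|x_a/\sigma_a|\le L^{-2}$. Replacing these
arguments of $f_Z$ by zero therefore changes it by a bounded factor. Also
\[
 f_Y(y_A,\lambda u,v)+f_Y(-y_A,\lambda u,v)\ge cf_Y(\lambda y^0),
\]
because the quadratic term in $y_A$ is bounded and the linear term changes sign.
The set $\mathcal D^k$ and the scales $\sigma_a$ are invariant under
$y_A\mapsto-y_A$, so
\[
 \tilde g\ge c\,\varsigma J^kf_Y(\lambda y^0)\,f_Z(0,\lambda^{-\gamma}z').
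\]

\emph{Step 3: integration.}
Insert both bounds in \eqref{eq:holder} and change variables from $x_{A^c}$ to
$z'$. This absorbs $\varsigma$ and gives
\[
 \bE\,\pi_A^{1+t}\le CJ^{-kt}\,\mathcal I_Y
 \iint G(x_A,z')^{1+t}f_Z(0,\lambda^{-\gamma}z')^{-t}\,dx_A\,dz' .
\]
Apply Minkowski's integral inequality to the integral defining $G$, and
substitute $z_A=x_A/\sigma_A$. The double integral is then at most
\[
 \Bigl(\int_{\|y\|^\gamma\le\varepsilon}\|y\|^{-\gamma t/(1+t)}\,dy\Bigr)^{k(1+t)}
 \mathcal I_Z\le Cq^{k(1+t)}\varepsilon^{-kt}\,\mathcal I_Z .
\]
Lemma~\ref{lem:scale} and $\varepsilon J\ge cp$ complete the proof.
\end{proof}

\subsection{Assembling the local factors}\label{app:assemble}

\begin{proof}[Proof of Theorem~\ref{thm:invisible}]
Let $\mathcal L=\bE[\hat\ell\mid\cG]$, the density of $\hat\bQ$ with respect to
$\bP$ on $\cG$. Since $X$ is $\cG$-measurable, Lemma~\ref{lem:cutoff} reduces the
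theorem to
\begin{equation}\label{eq:goal}
 \bE[-\log\mathcal L]\le Cb_N+o(1).
\end{equation}

\emph{Exceptional events.}
For a constant $M$, let $\cE\in\cG$ be the event that every low site lies in
$H\cup I$ and every group of $H$ has at most $M$ sites. The first condition holds
on $\Omega$, and $\bP(\Omega^c)$ is smaller than every power of $N$. If the second
fails, there is a chain of at least $M/(2n+1)$ sites with $|X_i|\le\delta$ and
with gaps at most $L+2n$. By Lemma~\ref{lem:basic}(a), this has probability at
most $N(CL\sqrt\delta)^{M/(2n+1)}$. As $\delta\le N^{-c}$, a large $M$ makes it
smaller than any prescribed power of $N$.

Since $\ell_B(z)\le e^{C|z_B|^2}$, and $Z_B$ is standard normal under $\bQ^B$,
the variables $F_A(Z)$ have uniformly bounded moments of some order greater than
one. By H\"older's inequality we can fix $M$ so that
\begin{equation}\label{eq:bad}
 \sum_{A\text{ candidate}}\bE[F_A(Z);\ \Omega^c\cup\cE^c]\to0 .
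\end{equation}
By Jensen's inequality and \eqref{eq:F}, this gives
$\bE[-\log\mathcal L;\cE^c]\le\bE[|\log\hat\ell|;\cE^c]\to0$.

\emph{Product structure.}
Given $\cG$, the density of $Y_H$ is proportional to $f(x,y)$, restricted to
configurations with the observed set $I$. On $\cE$ this restriction says two
things: no site of $H$ within distance $L$ of $I$ is low, and each low site of
$H$ has another low site of $H$ within distance $L$. Both conditions split over
the groups of $H$. So does $f$, which has only nearest-neighbor interactions.
Hence the groups $\Gamma$ of $H$ are conditionally independent. Each collision
lies in one of them, and $\hat\tau$ is known. Therefore, on $\cE$,
\[
 \mathcal L=\prod_\Gamma(1+D_\Gamma),\qquad
 D_\Gamma=\bE[\ell^\Gamma-1\mid\cG],\qquad
 \ell^\Gamma=\prod_{A\subset\Gamma\text{ collision}}\ell_A^* .
\]
With $\psi(x)=x-\log(1+x)$, this reads
\begin{equation}\label{eq:split}
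 -\log\mathcal L=\sum_\Gamma\psi(D_\Gamma)-\sum_\Gamma D_\Gamma .
\end{equation}

\emph{The linear term.}
Expand $\ell^\Gamma-1=\sum_A(\ell_A^*-1)+E_\Gamma$, where $E_\Gamma$ sums
$\prod(\ell_A^*-1)$ over families of at least two collisions in $\Gamma$. On
$\cE$, such a family is determined by its union, a set of $j$ low sites with
$4\le j\le M$ and diameter at most $ML$. For any family of collisions of this
size, $\bE[\prod|\ell_A^*-1|\mid Y]\le\bE[\prod(\ell_A^*+1)\mid Y]\le2^M$. Hence
\begin{equation}\label{eq:remainder}
 \bE\Bigl[\sum_\Gamma|E_\Gamma|;\cE\Bigr]
 \le C\sum_{j=4}^MN(ML)^{j-1}(Cq)^j\le CNL^3q^4\to0 .
\end{equation}
The sum of $\ell_A^*-1$ over all collisions has mean zero. Together with
\eqref{eq:bad} and \eqref{eq:remainder}, this gives
$\bE[\sum_\Gamma D_\Gamma;\cE]\to0$.

\emph{The convex term.}
Let $T_\Gamma=\bE[|\log\ell^\Gamma|\mid\cG]$. We claim that
$\psi(D_\Gamma)\le C\psi(|D_\Gamma|+T_\Gamma)$. This is clear if
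$D_\Gamma\ge-1/2$. Otherwise Jensen's inequality gives
$\psi(D_\Gamma)\le-\log(1+D_\Gamma)\le T_\Gamma$. Then $T_\Gamma\ge\log2$, so
$T_\Gamma\le C\psi(T_\Gamma)$.

By \eqref{eq:F}, with sums over the at most $2^M$ candidates in $\Gamma$,
\[
 |D_\Gamma|+T_\Gamma\le\sum_{A\subset\Gamma}\pi_A
 +\bE\Bigl[|E_\Gamma|+\sum_{A\subset\Gamma}F_A(Z)\one_{\Omega^c}\Bigm|\cG\Bigr].
\]
On $[0,\infty)$ the function $\psi$ is increasing, convex and $1$-Lipschitz, and
$\psi(x)/x^2$ decreases. Hence
$\psi(x_1+\dots+x_j+y)\le j\sum_i\psi(x_i)+y$ for nonnegative arguments. Also
$\psi(x)\le\min(x,x^2)\le x^{1+s_k}$. Now \eqref{eq:bad}, \eqref{eq:remainder}
and Lemma~\ref{lem:decoy} give
\begin{align*}
 \bE\Bigl[\sum_\Gamma\psi(D_\Gamma);\cE\Bigr]
 &\le C\sum_{A\text{ candidate}}\bE\,\pi_A^{1+s_{|A|}}+o(1)\\
 &\le CNq^2(q/p)^{2s}\sum_{h\ge1}\rho^h+CNL^2q^3(q/p)^s+o(1).
\end{align*}
The second term equals $Cb_NL^2q(p/q)^s\le Cb_NL^2p=o(b_N)$. With
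\eqref{eq:split}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Uniform selection}\label{app:uniform}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
If $K\le N^{1/3}$, then with high probability all selected gaps exceed $L$, and
the conditional total correlation is $o(1)$. Otherwise, realize the set as the
$K$ smallest of independent uniform variables $U_i$, independent of $(Y,Z)$.
Lemma~\ref{lem:cutoff} holds with the same proof, conditioning on $U$ in place of
$Y$. Put
\[
 p=\delta=N^{-c_0},\qquad H=\{j\notin I:U_j\le\delta\},\qquad
 \cG=\sigma\bigl(Y,Z,I,H,(U_j)_{j\notin H}\bigr).
\]
Moving the values $U_a$ on a collision $A$ into $(2q,\delta]$ changes neither $I$
nor $H$. So the probability that $A$ is a collision, given $\cG$ and $U_{A^c}$,
is at most $(4q/p)^k$. As in \eqref{eq:jensen},
\[
 \bE\,\pi_A^{1+s_k}\le Cq^k(q/p)^{ks_k}\,\bE F_A(Z)^{1+s_k}.
\]
Since $\rho\le1/2$, the precision matrix of $Z_B$ has norm at most $2$ for a pair
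and at most $3$ for a triple. For $s<1$, these bounds are smaller than $1+1/s_2$
and $1+1/s_3$ respectively. The Gaussian integrals therefore converge uniformly,
and $\bE F_A(Z)^{1+s_k}\le C\eta_A$.

This is the conclusion of Lemma~\ref{lem:decoy}. The argument of
Appendix~\ref{app:assemble} now applies with $U$ as the hidden field, whose
density is constant. It gives \eqref{eq:goal} with
$b_N\le N^{(1-s)/2-2c_0}$, which tends to zero for $s$ close to one.
\end{proof}

\section{Proof of the auxiliary detection theorem}\label{app:detect}

Assume $\liminf K/K_N^*>0$. Then $K/\sqrt N\to\infty$, so \eqref{eq:pairs} holds
with high probability. Passing to subsequences, we may assume that $q\to0$ or
that $q\ge q_0>0$. Define $T=\sum_{i<N}f_i$ and a scale $v$ by
\[
 \begin{array}{lll}
 f_i=\sgn(X_iX_{i+1})\,\one\{|X_i|\le\varepsilon,\ |X_{i+1}|\le\varepsilon\},
   &\ v=p,&\text{if }q\to0,\\[3pt]
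 f_i=X_iX_{i+1},&\ v=1,&\text{if }q\ge q_0 .
 \end{array}
\]

\subsection{Shift and fluctuation of the statistic}

\begin{lemma}[Conditional shift]\label{lem:shift}
With high probability, $B:=\bE[T\mid Y]-\bE_{\bQ}[T\mid Y]\ge cNq^2$.
\end{lemma}

\begin{proof}
Work on the event \eqref{eq:pairs}. If $q\ge q_0$, Lemma~\ref{lem:cut}(b) gives
\[
 B\ge\rho\sum_i\sigma_i\sigma_{i+1}\one\{U_i,U_{i+1}\le q_0/2\}.
\]
By Lemma~\ref{lem:basic}(c), this is at least $cN$ with high probability.

Now let $q\to0$. If $i$ and $i+1$ are both selected, then
$\bE_{\bQ}[f_i\mid Y]=0$. Writing $\varphi_\rho$ for the $\bP$-density of
$(Z_i,Z_{i+1})$, we have
\[
 \bE[f_i\mid Y]=2\int_0^{\varepsilon/\sigma_i}\!\!\int_0^{\varepsilon/\sigma_{i+1}}
 \bigl(\varphi_\rho(x,y)-\varphi_\rho(x,-y)\bigr)\,dy\,dx\ge c,
\]
because the integrand is positive and both upper limits are at least one. These
indices contribute at least $cNq^2$ to $B$.

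By Lemma~\ref{lem:cut}(c), the only other contributions come from pairs
$\{i,i+1\}\subset[a,b]$, where $a<b$ are consecutive selected sites and
$b-a\ge2$. The two conditional covariance matrices of $(Z_i,Z_{i+1})$ have
eigenvalues in $[c,C]$ and differ by $O(\rho^{b-a})$. So the two densities differ
by at most $C\rho^{b-a}e^{-c|z|^2}$. One site $j\in\{i,i+1\}$ lies strictly
between $a$ and $b$, and the contribution of $i$ has absolute value at most
$C\rho^{b-a}\min(1,\varepsilon/\sigma_j)$. The total is at most
\[
 C\sum_{a<j<b}\rho^{b-a}\,\one\{a,b\text{ are low}\}\min(1,\varepsilon/\sigma_j).
\]
By Lemma~\ref{lem:basic}(a), its mean is at most $CNq^2p=o(Nq^2)$. Markov's
inequality completes the proof.
\end{proof}

\begin{lemma}[Fluctuations]\label{lem:fluct}
Both $\Var T$ and $\bE\Var_{\bQ}(T\mid Y)$ are at most $CNv^2$.
\end{lemma}

\begin{proof}
Under either law, $f_i$ has second moment at most $Cv^2$. This is immediate if
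$q\ge q_0$. If $q\to0$, Lemma~\ref{lem:cut}(b) bounds the conditional second
moment by $C\min(1,\varepsilon/\sigma_i)\min(1,\varepsilon/\sigma_{i+1})$, and
Lemma~\ref{lem:basic}(a) applies. The first claim now follows from
Lemma~\ref{lem:basic}(c).

Under $\bQ$ and given $Y$, Lemma~\ref{lem:cut}(b) shows that linear functions of
$(Z_i,Z_{i+1})$ and $(Z_j,Z_{j+1})$ have correlation at most $C\rho^{|i-j|}$. The
theorem of Kolmogorov and Rozanov then gives
$\Var_{\bQ}(T\mid Y)\le C\sum_i\bE_{\bQ}[f_i^2\mid Y]$.
\end{proof}

\subsection{Deduction of the detection theorem}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Put $\widetilde T=(T-\bE T)/(v\sqrt N)$. Under $\bP$ it is centered with bounded
second moment. Under $\bQ$, write
\[
 \widetilde T=\Xi-\frac B{v\sqrt N},\qquad
 \Xi=\frac{(T-\bE_{\bQ}[T\mid Y])+(\bE[T\mid Y]-\bE T)}{v\sqrt N}.
\]
Since $Y$ has the same law under both measures, Lemma~\ref{lem:fluct} shows that
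$\Xi$ is centered with bounded second moment under $\bQ$. By
Lemma~\ref{lem:shift}, with high probability
\[
 \frac B{v\sqrt N}\ge\theta_N:=\frac{c\sqrt Nq^2}v .
\]
If $q\ge q_0$, then $\theta_N\to\infty$. If $q\to0$, then
$\theta_N\ge c(K/K_N^*)^{2-\kappa}$ by \eqref{eq:eps} and \eqref{eq:Kstar}.

If $\theta_N\to\infty$, the event $\{\widetilde T\le-\theta_N/2\}$ has
$\bP$-probability tending to zero and $\bQ$-probability tending to one. Hence
$d_N\to1$.

In general, $\theta_N\ge\theta$ for some $\theta>0$ and all large $N$. Let
$\phi(x)=\max(-M,\min(x,M))$. It is nondecreasing, and $|\phi(x)-x|\le x^2/M$. So
\[
 \bE\,\phi(\widetilde T)\ge-\frac CM,\qquad
 \bE_{\bQ}\,\phi(\widetilde T)\le\bE_{\bQ}\,\phi(\Xi-\theta)+o(1)
 \le-\theta+\frac{C+\theta^2}M+o(1).
\]
For a large fixed $M$, the two expectations eventually differ by at least
$\theta/2$. Since $|\phi|\le M$, we conclude that
$\liminf d_N\ge\theta/(4M)>0$.
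\end{proof}

\end{document}
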